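\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bvare}{\boldsymbol{\varepsilon}}
\newcommand{\pen}{\mathcal{P}_T}
\newcommand{\Child}{\mathrm{Child}}
\newcommand{\Desc}{\mathrm{Descendant}}
\newcommand{\E}{\mathbb{E}}

\title{\bf It All Adds Up at the Root: A Short Proof of the Prediction
Error Bound for Relative-Shift Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

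\begin{abstract}
Relative-shift regression predicts an outcome from microbial proportions and
uses a taxonomic tree to merge taxa. Its main guarantee, due to Li, Li and
Chen, is a prediction error bound for three tree-guided penalties. The
existing proof takes a union bound over a tail inequality for Gaussian
quadratic forms, and refers one of the penalties to earlier work. We give a
short, self-contained proof for all three penalties at once. By convexity,
each sample may be assumed to contain a single taxon. The sum of the squared
error totals of the taxa is then a martingale as taxa are merged up the tree,
so only the root has to be examined. The proof uses no concentration
inequality, matrix analysis or union bound. It also shows that the logarithm
of the size of the tree can be deleted from the theorem.
\end{abstract}

\section{Introduction}

A microbiome sample is usually recorded as a vector of proportions, indexed
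by the leaves of a taxonomic tree. Many of these proportions are zero, and it
is often useful to pool related taxa before linking them to an outcome. The
relative-shift regression of \citet{li2020} lets the data decide what to
pool. It combines the tree parameterization of \citet{yan2021} with a choice
of three penalties. Theorem~1 of \citet{li2020} bounds the prediction error
of all three estimators, for every compositional design, once the tuning
parameter is of order $\sqrt{\log|I(T)|/n}$. Here $n$ is the sample size and
$I(T)$ is the set of internal nodes.

Bounds of this type have a standard deterministic part, which reduces them to
controlling the correlation between the noise and the predictors; see
\citet{lederer2019} for a general account. The work lies in that control.
For their two group penalties, \citet{li2020} attach a Gaussian quadratic
form to each internal node. They estimate two traces and a spectral norm of
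its matrix, apply Proposition~1 of \citet{hsu2012}, and take a union bound
over the nodes. That proposition rests in turn on diagonalization, rotational
invariance and the weighted chi-square inequality of \citet{laurent2000}. For
the $\ell_1$ penalty they refer to \citet{yan2021}, whose tuning parameter
depends on the number of leaves. Later analyses of related tree-guided
estimators also pay a logarithm of the dimension \citep{chen2022,liwang2026}.
On the other hand, strongly correlated predictors are known to permit smaller
tuning parameters for the lasso \citep{hebiri2013,dalalyan2017}, and
\citet{liu2026} gives geometric conditions on the design under which the
dimension drops out.

In this paper, we replace the node-by-node analysis with two observations.
First, compositional designs form a polytope, so the fourth moment of the
noise term is largest at a vertex, where each sample belongs to one leaf.
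Second, for such a design, merging sibling taxa changes the sum of their
squared error totals only by cross terms, and these average to zero by
symmetry. The whole tree is therefore controlled by the total error at the
root. The only Gaussian calculation left is $\E g^4=3$ for a standard normal
variable $g$. The resulting theorem contains that of \citet{li2020}, and its
tuning parameter does not depend on the tree.

The individual devices are classical. Passing to extreme points is the usual
proof of the contraction principle, and reversing signs is the usual proof of
L\'evy's inequality \citep[see][]{ledoux1991}. We also use the $L^2$ maximal
inequality of \citet{doob1953}, whose brief proof we recall. Our contribution
is the martingale on the tree and its application to this problem, which we
have not seen elsewhere.

\section{Relative-Shift Regression with Tree-Guided Regularization}

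Let $T$ be a tree with root $r$, leaves $L(T)=\{1,\ldots,p\}$ and internal
nodes $I(T)$, the root included. Write $L(T_v)$ for the set of leaves at or
below a node $v$, and $\|\cdot\|$ for the Euclidean norm. The model is
\[
\by=\bX\bbeta^*+\bvare,
\]
where $\bX=(x_{ij})\in\mathbb{R}^{n\times p}$ is fixed. Each node $v\ne r$
carries a coefficient $\gamma_v$, and $\bbeta=\bA\bgamma$, where $A_{jv}=1$
if $j\in L(T_v)$ and $A_{jv}=0$ otherwise. The estimator is
$\widehat\bbeta=\bA\widehat\bgamma$, with
\begin{equation}\label{eq:est}
\widehat\bgamma\in\operatorname*{arg\,min}_{\bgamma}
\Big\{\frac1{2n}\|\by-\bX\bA\bgamma\|^2+\lambda\pen(\bgamma)\Big\}.
\end{equation}
The \emph{Node $\ell_1$}, \emph{Child $\ell_2$} and \emph{Descendant
$\ell_2$} choices of $\pen(\bgamma)$ are, respectively,
\begin{equation}\label{eq:pen}
\sum_{v\ne r}|\gamma_v|,\qquad
\sum_{u\in I(T)}\|(\gamma_v)_{v\in\Child(u)}\|,\qquad
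\sum_{u\in I(T)}\|(\gamma_v)_{v\in\Desc(u)}\|.
\end{equation}
As in the theory of \citet{li2020}, the root coefficient is fixed at zero and
all penalty weights equal one. The middle penalty is the smallest of the
three, because the $\ell_2$ norm is at most the $\ell_1$ norm and children
are descendants.

\section{Theory}

We keep the two assumptions of \citet{li2020}. All proofs are in
Appendix~\ref{app:proofs}.

\begin{assumption}\label{a1}
The errors $\varepsilon_1,\ldots,\varepsilon_n$ are independent
$N(0,\sigma^2)$ variables, with $\sigma>0$.
\end{assumption}

\begin{assumption}\label{a2}
Every row of $\bX$ is a probability vector.
\end{assumption}

\begin{theorem}\label{thm}
Under Assumptions~\ref{a1}--\ref{a2}, let $\delta\in(0,1)$, let $\pen$ be any
of the penalties in \eqref{eq:pen}, and take
\begin{equation}\label{eq:lambda}
\lambda\ge\frac{2\sigma}{\delta^{1/4}\sqrt n}.
\end{equation}
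With probability at least $1-\delta$, every solution of \eqref{eq:est}
satisfies
\begin{equation}\label{eq:bound}
\frac1n\|\bX\widehat\bbeta-\bX\bbeta^*\|^2
\le 4\lambda\min_{\bgamma:\,\bA\bgamma=\bbeta^*}\pen(\bgamma).
\end{equation}
In particular, when $|I(T)|\ge2$ this holds for every
$\lambda\ge2\sqrt2\,\sigma\sqrt{\log(|I(T)|)/(\delta n)}$.
\end{theorem}

The last sentence is Theorem~1 of \citet{li2020}, and $4$ is also the
constant that their proof produces. The condition $|I(T)|\ge2$ is implicit
there. If $|I(T)|=1$, their threshold is zero, and no bound of the form
\eqref{eq:bound} holds for arbitrarily small $\lambda$. To see this, take any
tree, let $\bbeta^*=\boldsymbol{0}$, and put all the mass of every sample on
the same leaf. The right side of \eqref{eq:bound} is zero. The left side
vanishes only if $|n^{-1}\sum_i\varepsilon_i|\le\lambda$, as one sees by
perturbing $\bgamma=\boldsymbol{0}$ at the child of the root on the path to
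that leaf. Thus the order $\sigma/\sqrt n$ in \eqref{eq:lambda}, which is
valid for all trees, cannot be reduced.

The noise enters the proof through the quantities
\[
s_v=(\bA^T\bX^T\bvare)_v=\sum_{i=1}^n\varepsilon_i\sum_{j\in L(T_v)}x_{ij},
\qquad
R=\max_{u\in I(T)}\|(s_v)_{v\in\Child(u)}\|.
\]
We also put $s_r=\sum_i\varepsilon_i$, so that
$s_u=\sum_{v\in\Child(u)}s_v$ at every internal node. To control $R$ we
borrow a notion that \citet{yan2021} introduced to describe the true
coefficients.

\begin{definition}
A set $B$ of nodes is an \emph{aggregating set} if each leaf lies in
$L(T_v)$ for exactly one $v\in B$.
\end{definition}

We follow $\sum_{v\in B}s_v^2$ as $B$ moves from the leaves to the root. For
example, suppose that three leaves contain disjoint sets of samples, with
error totals $a$, $b$ and $c$, and that the first two are merged first. The
successive values
\[
a^2+b^2+c^2,\qquad (a+b)^2+c^2,\qquad (a+b+c)^2
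\]
form a martingale. The same is true on any tree, and it gives the following
bound.

\begin{lemma}\label{lem}
Under Assumptions~\ref{a1}--\ref{a2},
$\E R^4\le4\,\E s_r^4=12n^2\sigma^4$.
\end{lemma}

We close with a point about the dependence on $\delta$. The theorem of
\citet{li2020} is stated with $\log(|I(T)|)/\delta$, whereas one line of its
proof uses $t=\log(|I(T)|/\delta)$, assumed to exceed $1/2$. The next result
covers that reading too, since its threshold is then below
$2\sqrt2\,\sigma\sqrt{t/n}$. It is not needed for Theorem~\ref{thm}. Its
proof keeps their union bound, but replaces the quadratic form inequality by
a familiar use of Jensen's inequality.

\begin{proposition}\label{prop}
Theorem~\ref{thm} remains true with \eqref{eq:lambda} replaced by
$\lambda\ge2\sigma\sqrt{\log(\sqrt2\,|I(T)|/\delta)/n}$.
\end{proposition}

\section{Discussion}

The proof explains why a larger tree does not call for a larger tuning
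parameter. Every sample has one unit of mass to distribute, and the groups of
taxa are nested or disjoint. As a result the noise at all the nodes is
controlled by the single sum $\sum_i\varepsilon_i$. This carries over to
error rates. Suppose that $\bbeta^*$ is constant on each block of an
aggregating set $B\ne\{r\}$. Placing these constants at the nodes of $B$
shows that the minimum in \eqref{eq:bound} is at most
$|B|\,\|\bbeta^*\|_\infty$ for the first two penalties. With equality in
\eqref{eq:lambda}, the prediction error is then at most
$8\sigma\delta^{-1/4}n^{-1/2}|B|\,\|\bbeta^*\|_\infty$ with probability at
least $1-\delta$. This removes the factor $\sqrt{\log p}$ from Corollary~1 of
\citet{li2020}.

Normality plays a small part in the argument. The inequality
$\E R^4\le4\,\E s_r^4$ holds, with the same proof, for any independent
symmetric errors with finite fourth moments. The compositional design matters
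more. Our reduction to one taxon per sample does not apply to log-transformed
predictors, such as those of \citet{liwang2026}.

\appendix
\section{Proofs of the Theoretical Results}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm}]
By Markov's inequality, Lemma~\ref{lem} and \eqref{eq:lambda},
\[
\Pr(R>n\lambda)\le\frac{12\sigma^4}{n^2\lambda^4}\le\delta.
\]
Suppose that $R\le n\lambda$. The sets $\Child(u)$ partition the non-root
nodes, so for every $\bgamma$ and each of the three penalties the
Cauchy--Schwarz inequality gives
\[
|\bvare^T\bX\bA\bgamma|=\Big|\sum_{v\ne r}s_v\gamma_v\Big|
\le R\sum_{u\in I(T)}\|(\gamma_v)_{v\in\Child(u)}\|
\le n\lambda\pen(\bgamma).
\]
Let $\bA\bgamma^*=\bbeta^*$. Comparing the objective in \eqref{eq:est} at
$\widehat\bgamma$ and $\bgamma^*$, and applying the last display to both, we
obtain
\[
\frac1{2n}\|\bX\widehat\bbeta-\bX\bbeta^*\|^2
\le\frac1n\bvare^T\bX\bA(\widehat\bgamma-\bgamma^*)
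-\lambda\pen(\widehat\bgamma)+\lambda\pen(\bgamma^*)
\le2\lambda\pen(\bgamma^*).
\]
Minimizing over $\bgamma^*$ proves \eqref{eq:bound}. The last assertion of
the theorem follows from $2\log2>1$ and $\delta^{-1/2}>\delta^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem}]
Each $s_v$ is linear in $\bX$, so $\E R^4$ is a convex function of $\bX$. On
the product of simplices described by Assumption~\ref{a2}, it is largest at a
vertex. We may therefore assume that each row of $\bX$ is a coordinate
vector. Each sample then sits at one leaf, and $s_v$ is the sum of the errors
of the samples in $L(T_v)$.

List the internal nodes as $u_1,\ldots,u_m=r$, with children before parents.
Start from $B_0=L(T)$, and obtain the aggregating set $B_k$ from $B_{k-1}$ by
replacing the children of $u_k$ with $u_k$. Put $Q_k=\sum_{v\in B_k}s_v^2$.
Then $R^2\le\max_kQ_k$, $Q_m=s_r^2$, and
\[
Q_k-Q_{k-1}=\sum_{\substack{v,w\in\Child(u_k)\\ v\ne w}}s_vs_w .
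\]
Fix a term $s_vs_w$, and reverse the signs of the errors of the samples in
$L(T_v)$. This preserves the law of $\bvare$ and negates $s_vs_w$. It leaves
$Q_0,\ldots,Q_{k-1}$ unchanged, because the leaf set of any node in
$B_0,\ldots,B_{k-1}$ is contained in $L(T_v)$ or disjoint from it. Hence
$\E(s_vs_w\mid Q_0,\ldots,Q_{k-1})=0$, and $(Q_k)$ is a martingale. By Doob's
inequality,
\[
\E R^4\le\E\max_kQ_k^2\le4\,\E Q_m^2=4\,\E s_r^4=12n^2\sigma^4.\qedhere
\]
\end{proof}

Doob's inequality $\E\max_kQ_k^2\le4\,\E Q_m^2$ holds for every nonnegative
square-integrable martingale $Q_0,\ldots,Q_m$. For completeness, we recall
its pathwise proof \citep[see][]{acciaio2013}. Let $H_k=\max_{l\le k}Q_l$ and
$V_k=H_k(2Q_k-H_k)$. Since $H_k$ equals $H_{k-1}$ or $Q_k$,
\[
V_k-V_{k-1}=2H_{k-1}(Q_k-Q_{k-1})+(H_k-H_{k-1})^2 .
\]
The first term on the right has mean zero, so $\E V_m\ge\E V_0\ge0$. That is,
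$\E H_m^2\le2\,\E(H_mQ_m)$, and the Cauchy--Schwarz inequality gives the
claim.

\begin{proof}[Proof of Proposition~\ref{prop}]
It suffices to show that $\Pr(R>n\lambda)\le\delta$. Fix $u\in I(T)$, let
$\bz_v$ run over the nonzero columns of $\bX\bA$ with $v\in\Child(u)$, and
put $a_v=\|\bz_v\|^2/n$. These columns are nonnegative and their sum is at
most one in each entry, so $\sum_va_v\le1$. Write
$s_v=\sigma\sqrt{na_v}\,g_v$, where each $g_v$ is standard normal. By
convexity of the exponential and $\E e^{g_v^2/4}=\sqrt2$,
\[
\E\exp\Big(\frac{\sum_vs_v^2}{4n\sigma^2}\Big)
=\E\exp\Big(\sum_v\frac{a_vg_v^2}{4}\Big)
\le1-\sum_va_v+\sum_va_v\,\E e^{g_v^2/4}\le\sqrt2 .
\]
Markov's inequality and a union bound over $u$ now give
\[
\Pr(R>n\lambda)\le\sqrt2\,|I(T)|\,e^{-n\lambda^2/(4\sigma^2)}\le\delta.
\qedhere
\]
\end{proof}

\end{document}
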